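# Prediction with Expert Advice under Clustered Heavy-Tailed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Shibukawa and Ito (2026) determined the minimax regret for $K$ experts whose losses have $(1+\epsilon)$-moment at most $\theta$ given the entire past, and attained it without knowing $\epsilon$ or $\theta$. We determine how far these results extend when large losses cluster in time, so that the moment bound holds only given the history up to $d$ rounds earlier. Up to universal constants, the minimax pseudo-regret over $T$ rounds is

$$(\theta T)^{\frac1{1+\epsilon}}\min\Big\{T,\ K^{1/\epsilon},\ \frac{d\log K}{\log(2d)}\Big\}^{\frac{\epsilon}{1+\epsilon}},$$

and the lower bound holds for stationary losses. Adaptation to $\theta$ remains free, but adaptation to both $\epsilon$ and $\theta$ can cost a factor $d^{1/3}$. We identify the whole trade-off: every algorithm that is not given $\theta$ is dominated, up to a factor $O(\log K)$ and for all $(\epsilon,d)$ at once, by a member of an explicit one-parameter family. We also show that the existing adaptive algorithms incur regret $\Omega((K\theta T)^{\frac1{1+\epsilon}})$ already at logarithmic $d$.

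## 1 Introduction

We consider the experts problem with heavy-tailed losses. In round $t\in[T]$, a learner picks a distribution $p_t$ over $K$ experts, sees $\ell_t\in\mathbb R^K$, and pays $\langle p_t,\ell_t\rangle$. Its pseudo-regret, which we call regret, is

$$\mathcal R_T=\max_{i\in[K]}\mathcal R_T(i),\qquad \mathcal R_T(i)=\mathbb E\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(i)\big).$$

Throughout, $\epsilon\in(0,1]$ and

$$a=\frac{\epsilon}{1+\epsilon},\qquad\text{so that}\qquad 1-a=\frac1{1+\epsilon}.$$

The closest earlier work is that of Shibukawa and Ito (2026), which extends Moulin et al. (2025). They assume that each loss has $(1+\epsilon)$-moment at most $\theta$ *conditionally on all preceding rounds*. They prove that the minimax regret is $\Theta((\theta T)^{1-a}(\log K)^a)$ and attain it without knowing $\epsilon$ or $\theta$. They also give best-of-both-worlds (BoBW) algorithms, which have at most logarithmic regret on i.i.d. losses with a fixed gap.

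Their leading example is investment. However, asset returns exhibit volatility clustering (Cont, 2001): the conditional moment of the next return is occasionally far above its long-run average. In a GARCH model (Bollerslev, 1986) it is typically unbounded. We therefore impose the moment bound only at a lag of $d$ rounds.

For bounded losses, temporal dependence cannot worsen the worst-case rate, because Hedge has a pathwise guarantee. For heavy-tailed losses, it raises three questions.

- **(Q1)** What is the minimax regret at lag $d$?
- **(Q2)** Which guarantees can one algorithm attain simultaneously over $\epsilon$, $\theta$, and $d$?
- **(Q3)** Do the existing algorithms, or any BoBW algorithms, tolerate a lag?

### 1.1 Contributions

Define

$$\Lambda=\min\Big\{T,\ K^{1/\epsilon},\ \frac{d\log K}{\log(2d)}\Big\},$$

$$F_D(\epsilon,d)=D+T^{1-a}\min\{d,D\}^a+(KT)^{1-a}\,\mathbf 1[d>D].$$

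**Table 1.** Regret divided by $\theta^{1-a}$. None of the upper bounds requires $\theta$. Here $C$ is a universal constant.

| Algorithm | Lag | Bound | Source |
|---|---|---|---|
| Adaptive Heavy-Tailed FTRL | $d=1$ | $O(T^{1-a}(\log K)^a)$ | Shibukawa and Ito (2026) |
| AdaGrad | any | $O((KT)^{1-a})$ | argument of Liu (2026) |
| Algorithm 1, tuned to $\epsilon,d$ | $d<K^{1/\epsilon}$ | $O\big(T^{1-a}(\frac{d\log K}{\log 2d})^a\big)$ | Corollary 6 |
| Algorithm 1, block length $D$ | all at once | $O(F_D\log K)$ | Theorem 5 |
| Adaptive Heavy-Tailed FTRL | $d\ge C\log K$ | $\Omega((KT)^{1-a})$ | Corollary 4 |
| Any algorithm | any | $\Omega(T^{1-a}\Lambda^a)$ | Theorem 1 |
| Any algorithm not given $\theta$ | all at once | $\Omega(F_D)$ for some $D$ | Theorem 2 |

For (Q1), we show that $\Lambda$ replaces $\log K$ in the minimax rate. Thus a polylogarithmic dependence on $K$ is possible only at a polynomial cost in $d$.

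For (Q2), we show that the functions $F_1,\dots,F_T$ describe all attainable guarantees, up to a factor $O(\log K)$. In particular, even when $d\ge K$ is known, adapting to $\epsilon$ and $\theta$ costs a factor $\min\{K,\sqrt{d/K}\}$, up to $O(\sqrt{\log K})$. On the positive side, one can keep the adaptive minimax guarantee of Shibukawa and Ito while tolerating every lag up to $\sqrt{T/\log K}$.

For (Q3), we show that any algorithm with a standard data-dependent bound, or with a logarithmic gap-dependent bound, has regret polynomial in $K$ at a logarithmic lag.

## 2 Preliminaries

**Notation.** We write $\Delta_K$ for the simplex, $\pi$ for its uniform point, $e_i$ for its vertices, and $z_+=\max\{z,0\}$. We assume $K\ge4$ and $d\in[T]$. All hidden constants in our results are universal. We often use $\epsilon(1-a)=a\le1/2$.

### 2.1 Setting

Let $\mathcal F_t$ be generated by $\ell_1,\dots,\ell_t$ and the learner's random seed, with $\mathcal F_s=\mathcal F_0$ for $s\le0$. The prediction $p_t$ is $\mathcal F_{t-1}$-measurable.

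**Assumption $\mathrm M(\epsilon,\theta,d)$.** For all $t\in[T]$ and $i\in[K]$, almost surely,
$$\mathbb E\big[|\ell_t(i)|^{1+\epsilon}\mid\mathcal F_{t-d}\big]\le\theta .$$

The case $d=1$ is the assumption of Shibukawa and Ito, and the assumption weakens as $d$ grows. It holds whenever the marginal moments are at most $\theta$ and $\ell_t$ is independent of $\mathcal F_{t-d}$.

For an algorithm that is not given $\theta$, define its *regret profile* by

$$R(\epsilon,d)=\sup\big\{\theta^{-(1-a)}\mathcal R_T:\ \theta>0,\ \text{the losses satisfy }\mathrm M(\epsilon,\theta,d)\big\}.$$

We write $R^*(\epsilon,d)=T^{1-a}\Lambda^a$.

We use two known facts.

- **(F1)** If $\xi_1,\dots,\xi_n$ are martingale differences and $r\in[1,2]$, then $\mathbb E|\sum_k\xi_k|^r\le2\sum_k\mathbb E|\xi_k|^r$ (von Bahr and Esseen, 1965).
- **(F2)** AdaGrad, that is, projected gradient descent on $\Delta_K$ with steps $(\sum_{s\le t}\|\ell_s\|_2^2)^{-1/2}$, has pathwise regret at most $2(\sum_t\|\ell_t\|_2^2)^{1/2}$. As in Liu (2026), the inequality $\|\cdot\|_2\le\|\cdot\|_{1+\epsilon}$ and Jensen's inequality then give $R(\epsilon,d)\le2(KT)^{1-a}$ for all $\epsilon$ and $d$.

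## 3 Related Work

Moulin et al. (2025) treat $\epsilon=d=1$, and Shibukawa and Ito (2026) treat every $\epsilon$ at $d=1$. Liu (2026) needs only an unconditional moment bound, but on the Euclidean norm, which leads to the polynomial factor in (F2). Agarwal and Duchi (2013) study online learning from mixing data with Lipschitz losses on a bounded domain. We know of no earlier lower bound that separates $d=1$ from $d>1$ for heavy-tailed experts.

**Lower bounds.** Like Mourtada and Gaïffas (2019) and Shibukawa and Ito, we compare $K$ instances with a symmetric baseline. For bandits, Hadiji and Stoltz (2023), Genalti et al. (2024), and Genalti and Metelli (2026) prove limits on adaptation, and our normalized profile follows that literature. Their obstruction is the cost of exploration, which is absent under full information. The use of a rare and arbitrarily large observation goes back to Bahadur and Savage (1956).

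**Algorithmic ingredients.** We borrow the following tools:

- interleaved copies, from Weinberger and Ordentlich (2002);
- the multi-scale entropy of Bubeck et al. (2019), applied to heavy tails by Moulin et al.;
- the robust scale increment of Shibukawa and Ito, which builds on de Rooij et al. (2014) and Orabona and Pál (2018).

Capped weights appear, for another purpose, in Warmuth and Kuzmin (2008). Our addition is to cap the weights relative to a delayed distribution and to send the unassigned mass to the uniform mixture.

## 4 Lower Bounds

### 4.1 Minimax Lower Bound

**Theorem 1.** Fix $\epsilon$, $\theta$, and $d$. For any algorithm, even one that knows all parameters, there is a stationary loss process that satisfies $\mathrm M(\epsilon,\theta,d)$, has $\ell_t$ independent of $\mathcal F_{t-d}$, and forces
$$\mathcal R_T\ge\tfrac1{96}(\theta T)^{1-a}\Lambda^a .$$

The instance is a stochastic volatility model. Rare common shocks start bursts that last $m\le d$ rounds. The optimal expert takes part in every burst and gains steadily during it. Every other expert takes part with probability $m^{-\epsilon}$. If it does, it gains at the same rate but risks a crash that makes its mean loss zero.

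A crash is about $m$ times larger than a one-round gain, and the small participation probability compensates for this in the moment bound. A given suboptimal expert imitates the optimal one through a whole burst with probability at least $1/(2m^\epsilon)$. Identifying the optimal expert therefore takes about $\log K/\log(2m^\epsilon)$ bursts. The proof is in Appendix A.1.

### 4.2 Limits of Adaptation

**Theorem 2.** For any algorithm that is not given $\theta$, there is a $D\in[T]$ such that
$$R(\epsilon,d)\ge\tfrac1{26}F_D(\epsilon,d)\qquad\text{for all }\epsilon\in(0,1]\text{ and }d\in[T].$$

The number $D$ measures how long an expert must keep gaining before the algorithm follows it. Fix positive integers $m,W$ with $mW\le T$, and let $I_k=\{(k-1)m+1,\dots,km\}$. Let $S_{i,k}$ be the deterministic sequence with $\ell_t=-e_i$ for $t\in I_k$ and $\ell_t=0$ otherwise. Define

$$c(m,W)=\frac1{KWm}\sum_{i=1}^K\sum_{k=1}^W\sum_{t\in I_k}\mathbb E_{S_{i,k}}[p_t(i)].$$

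An algorithm with small $c$ misses real gains. An algorithm with large $c$ can be lured into a crash.

**Lemma 3.** The following hold for every $\epsilon\in(0,1]$.

1. If $c(m,W)\le1/2$, then $R(\epsilon,d)\ge m/2$ for all $d$, and $R(\epsilon,d)\ge mW^{1-a}/4$ for all $d\ge m$.
2. If $c(m,W)>1/2$ and $d\ge m$, then for every $H>0$ there is a process satisfying $\mathrm M(\epsilon,\theta,d)$ with
$$\theta=\frac{1+H^{1+\epsilon}/m}{KW}\qquad\text{and}\qquad\mathcal R_T\ge\frac H8-\frac m2 .$$
In particular, $R(\epsilon,d)\ge(KmW)^{1-a}/8$.

The lemma is proved in Appendix A.2.

*Proof of Theorem 2.* Let $c_m=c(m,\lfloor T/m\rfloor)$, and note that $m\lfloor T/m\rfloor\ge T/2$. The prediction in the first round of $I_k$ does not depend on $i$, so $c_1=1/K\le1/2$. Let $D$ be the largest element of $[T]$ with $c_1,\dots,c_D\le1/2$.

Part 1 of Lemma 3 with $m=D$ gives $D\le2R(\epsilon,d)$. With $m=\min\{d,D\}$, it gives $T^{1-a}\min\{d,D\}^a\le8R(\epsilon,d)$. If $d>D$, then $c_{D+1}>1/2$, and part 2 with $m=D+1$ gives $(KT)^{1-a}\le16R(\epsilon,d)$. Adding these inequalities proves the claim. ∎

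### 4.3 Consequences for Existing Algorithms

**Corollary 4.** Let $L>0$ and $\epsilon\in(0,1]$.

1. Suppose that, for every $m$, an algorithm has regret at most $\sqrt{Lm}$ on all deterministic sequences in $[-1,1]^K$ with $m$ nonzero rounds. Then $R(\epsilon,d)\ge(KT)^{1-a}/16$ for all $d>4L$.
2. Suppose that an algorithm has regret at most $L$ on each constant sequence $\ell_t=-e_i$. Then for every $d>2L$, some process satisfying $\mathrm M(\epsilon,1,d)$ forces $\mathcal R_T\ge((K-1)d)^{1-a}/8-d/2$.

*Proof.* In part 1, the regret on every $S_{i,k}$ with $m=d$ is below $d/2$. Hence $c(d,\lfloor T/d\rfloor)>1/2$, and Lemma 3 applies.

In part 2, the constant sequence agrees with $S_{i,1}$ for $d$ rounds, and its instantaneous regrets against $i$ are nonnegative. Hence $c(d,1)\ge1-L/d>1/2$. Apply Lemma 3 with $H=((K-1)d)^{1-a}$. ∎

By their pathwise second-order bounds, Adaptive Heavy-Tailed FTRL (Shibukawa and Ito) and LoOT-Free FTRL (Moulin et al.) satisfy part 1 with $L=O(\log K)$. Their OMD counterparts satisfy it with $L=O(\log(KT))$. At these lags, the minimax regret is still $(\theta T)^{1-a}$ up to logarithmic factors (Corollary 6).

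The constant sequences in part 2 are i.i.d. with gap $1$ and $\theta=1$. Part 2 therefore applies to every BoBW algorithm, including those that know $\epsilon$ and $\theta$. For $K=T^3$ and large $T$, its bound exceeds the regret bound $2T$ of uniform play by a polynomial factor.

## 5 Algorithms

### 5.1 Delayed-Cap FTRL

A natural approach runs two copies of Adaptive Heavy-Tailed FTRL on the sums of alternate blocks of length $d$. This gives $O((\theta T)^{1-a}(d\log K)^a)$, which misses the factor $\log(2d)$ in $\Lambda$. Moreover, holding the weights fixed for $D$ rounds costs $\Omega(\sqrt{DT})$ even on bounded deterministic losses, whereas $F_D$ allows only an additive $D$. Algorithm 1 therefore moves within each block, but only below a cap that was fixed one block earlier.

We use the increment of Shibukawa and Ito: $\phi_s(z)=\min\{z^2/s,|z|\}$ for $s>0$, and $\phi_0(z)=|z|$. It satisfies $\phi_s(z)\le s^{-\epsilon}|z|^{1+\epsilon}$ for $s>0$. For $M\in\mathbb R_{\ge0}^K$, let

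$$\Psi_M(u;v)=\sum_jM(j)\,h(u(j),v(j)),\qquad h(z,w)=z\log\frac zw-z+w\ge0 .$$

**Algorithm 1 (Delayed-Cap FTRL).** The inputs are a block length $D$ and a number $\gamma\in[1,\log K]$. Put $\Gamma=e^\gamma$ and $\kappa=\log K$. Split time into consecutive blocks of length $D$. One copy of the following procedure handles the odd blocks, and a separate copy handles the even blocks.

Initialize $A=0$ and $B=\tilde L=0\in\mathbb R^K$. For each block of this copy:

1. Set $M(j)=A+B(j)$ for all $j$, set $Y=0$, and compute
$$q=\arg\min_{u\in\Delta_K}\big\{\langle\tilde L,u\rangle+\Psi_M(u;\pi)\big\}.$$
2. Define
$$\mathcal X=\{x:0\le x\le\Gamma q,\ \|x\|_1\le1\},\qquad\psi(x)=\frac1{2\Gamma}\sum_j\frac{(x(j)-q(j))^2}{q(j)}.$$
3. For each round $t$ of the block:
   - Compute $x_t=\arg\min_{x\in\mathcal X}\{\langle Y,x\rangle+A\psi(x)\}$ and play $p_t=x_t+(1-\|x_t\|_1)\pi$.
   - Set $y_t(j)=\ell_t(j)-\langle\pi,\ell_t\rangle$ and $g_t=\Gamma\sum_jq(j)\phi_A(y_t(j))$.
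   - Update $Y\gets Y+y_t$ and $A\gets A+g_t/\kappa$.
4. Set $o(j)=(-Y(j)-\gamma M(j))_+$. Update $\tilde L\gets\tilde L+Y+o$ and $B\gets B+o/\kappa$.

While $A=0$, all the vectors $y_t$ seen by the copy vanish, and so do both objectives. We then take $q=\pi$ and $x_t=q$. When $A>0$, both minimizers are unique and $q$ has full support.

Because the copies alternate, $q$ is $\mathcal F_{t-D}$-measurable for every round $t$ of its block. The cap bounds the stability cost by a $q$-weighted moment, which the lagged assumption controls. Gains beyond the cap are charged to the scale $B(j)$, whose bound involves only the centered losses of the fixed expert $j$.

### 5.2 Regret Bounds

**Theorem 5.** Let $\nu=(\log K)/\gamma$. Let $K_d=1$ if $d\le D$ and $K_d=K$ otherwise. For all $\epsilon$ and $d$, Algorithm 1 satisfies

$$R(\epsilon,d)\le16\nu D\,\mathbf 1[d<D]+96\,T^{1-a}\big(\nu\min\{d,D\}\big)^a+36\,e^\gamma(\log K)^a(K_dT)^{1-a}.$$

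In particular, $\gamma=1$ gives $R(\epsilon,d)\le200(\log K)F_D(\epsilon,d)$.

The proof is in Appendix B. Theorems 2 and 5 together show that, for any algorithm not given $\theta$, some block length gives a profile that is at most $O(\log K)$ times its profile at every $(\epsilon,d)$.

**Corollary 6.** Given $\epsilon$ and $d$, but not $\theta$, one can attain $R(\epsilon,d)\le430\,R^*(\epsilon,d)$. Hence the minimax regret is $\Theta((\theta T)^{1-a}\Lambda^a)$.

*Proof.* If $\Lambda=T$, uniform play gives $R\le2T$. Assume $\Lambda<T$, and put $\Lambda_0=d\log K/\log(2d)$.

Suppose that $\Lambda=K^{1/\epsilon}$ or $d\ge K^{1/\epsilon}$. Since $z/\log(2z)$ increases for $z\ge2$, in both cases $\Lambda\ge\frac\epsilon2K^{1/\epsilon}$. Since $(\epsilon/2)^a\ge(a/2)^a\ge1/2$, fact (F2) gives $R\le4R^*$.

Otherwise $\Lambda=\Lambda_0$ and $d<K^{1/\epsilon}$. Run Algorithm 1 with $D=d$ and $\gamma=\max\{1,\frac a2\log d\}\le\log K$. Then $\gamma\ge\frac a4\log(2d)$, so

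$$(\nu d)^a\le(4/a)^a\Lambda_0^a\le3\Lambda_0^a .$$

Since $\log(2d)\le2\sqrt d$, we also have $e^\gamma(\log K)^a\le e(\sqrt d\log K)^a\le e\sqrt2\,\Lambda_0^a$. Theorem 5 now gives the upper bound, and Theorem 1 gives the lower bound. ∎

### 5.3 The Price of Adaptation

**Corollary 7 (unknown $\epsilon$ and $\theta$).** Let $K\le d\le T$ and $\Pi=\min\{K,\sqrt{d/K}\}$. Every algorithm that is given $d$ but neither $\epsilon$ nor $\theta$ satisfies

$$\sup_{\epsilon\in(0,1]}\frac{R(\epsilon,d)}{R^*(\epsilon,d)}\ge\frac\Pi{26},$$

and some such algorithm makes the left side $O(\Pi\sqrt{\log K})$. For $d=K^3$, we have $\Pi=d^{1/3}$.

*Proof.* Take $D$ from Theorem 2. If $D\ge d$, then $R(1,d)\ge\sqrt{Td}/26$, while $R^*(1,d)\le\sqrt{TK}$. If $D<d$, then $\Lambda\le d$ shows that the ratio is at least $K^{1-a}d^{-a}/26$. This tends to $K/26$ as $\epsilon\to0$.

For the upper bound, AdaGrad has ratio at most $2K$, because $\Lambda\ge1$. Algorithm 1 with $D=d$ and $\gamma=1$ has ratio at most $194(d\log K/\Lambda)^a$. Checking the three terms of $\Lambda$ gives $d\log K/\Lambda\le2(d/K)\log K$. Use whichever algorithm has the smaller bound. ∎

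**Corollary 8 (unknown lag).** Fix $D\in[T]$. Algorithm 1 with $\gamma=1$ satisfies
$$R(\epsilon,d)\le16D\log K+194\,T^{1-a}(d\log K)^a\qquad\text{for all }\epsilon\text{ and all }d\le D.$$
Conversely, every algorithm not given $\theta$ has $R(\epsilon,1)\ge D/26$ or $R(\epsilon,D)\ge(KT)^{1-a}/26$.

*Proof.* The first claim follows from Theorem 5. For the second, the threshold supplied by Theorem 2 is either at least $D$ or less than $D$. ∎

For $D\le\sqrt{T/\log K}$, the additive term is dominated. Algorithm 1 then matches the adaptive minimax bound of Shibukawa and Ito at $d=1$, and it keeps a logarithmic dependence on $K$ for every $d\le D$.

**Remark (GARCH losses).** When $D=d$, the proof of Theorem 5 uses only the weaker condition $\mathbb E\max_i\mathbb E[|\ell_t(i)|^{1+\epsilon}\mid\mathcal F_{t-d}]\le\theta$. Suppose that each coordinate is a stationary GARCH(1,1) process in the joint filtration, with variance $s^2$ and persistence $\varrho<1$. For $\epsilon=1$, the left side is at most $s^2(1+K\varrho^{d-1})$. Taking $d=1+\lceil\log K/\log(1/\varrho)\rceil$ gives regret $O(s\sqrt{Td\log K})$. We do not claim that this is optimal for GARCH.

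## 6 Conclusion

For (Q1), the minimax regret at lag $d$ is $\Theta((\theta T)^{1-a}\Lambda^a)$. For (Q2), the profiles $F_D$ describe what an adaptive algorithm can attain, and adaptation can have a polynomial price despite full information. For (Q3), second-order and BoBW guarantees force a polynomial dependence on $K$ at logarithmic lags.

Two problems remain open: closing the $O(\log K)$ gap between Theorems 2 and 5, and finding the exact rate under gradually decaying dependence.

## A Lower Bounds

### A.1 Proof of Theorem 1

**Parameters.** Set

$$m=\big\lfloor\min\{d,(K/4)^{1/\epsilon}\}\big\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac Tm,\frac{\log(K/2)}{\log(2m^\epsilon)}\Big\}\Big\rfloor .$$

Then $m,n\ge1$, $mn\le T$, and $(2m^\epsilon)^n\le K/2$.

If $d\le(K/4)^{1/\epsilon}$, then $m=d$, and $\log(K/2)\ge\frac12\log K$ gives $mn\ge\Lambda/4$. Otherwise $mn\ge\frac12(K/4)^{1/\epsilon}$, so $(mn)^a\ge2^{-a}4^{-(1-a)}\Lambda^a$. In both cases,

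$$(mn)^a\ge\Lambda^a/4.\tag{1}$$

Put $\rho=n/(4T)$, $\mu=m\rho\le1/4$, and $b=(\theta/(6\mu))^{1-a}$.

**Instances.** Under the baseline law $\mathbb Q$, draw independently, for all $s\in\mathbb Z$ and $j\in[K]$,

$$Z_s\sim\mathrm{Bernoulli}(\rho),\qquad X_s(j)\sim\mathrm{Bernoulli}(m^{-\epsilon}),\qquad C_s(j)\sim\mathrm{Bernoulli}\big(\tfrac1{2m}\big).$$

These variables indicate a shock, participation in it, and a crash. Define

$$N_t(j)=\sum_{s=t-m+1}^tZ_sX_s(j),\qquad\ell_t(j)=b\,N_t(j)\big(2mC_t(j)-1\big).$$

The law $\mathbb P_i$ is the same, except that $X_s(i)=1$ and $C_s(i)=0$ for all $s$. Under $\mathbb P_i$, we have $\ell_t(i)=-bN_t$, where $N_t=\sum_{s=t-m+1}^tZ_s$.

Each process is stationary. The vector $\ell_t$ involves only time indices greater than $t-m\ge t-d$, so it is independent of $\mathcal F_{t-d}$.

**Moments.** A binomial variable $N$ with mean at most $1$ satisfies $\mathbb EN^{1+\epsilon}\le\mathbb EN^2\le2\,\mathbb EN$. For $j\ne i$, we also have $\mathbb E_i|2mC_t(j)-1|^{1+\epsilon}\le1+(2m)^\epsilon\le3m^\epsilon$. Therefore

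$$\mathbb E_i|\ell_t(j)|^{1+\epsilon}\le b^{1+\epsilon}\cdot2\mu m^{-\epsilon}\cdot3m^\epsilon=\theta .$$

For $j=i$, the moment is at most $2\mu b^{1+\epsilon}\le\theta$. Thus $\mathrm M(\epsilon,\theta,d)$ holds.

**Regret.** For $j\ne i$, the factor $2mC_t(j)-1$ has mean zero and is independent of $(p_t,N_t(j))$. Hence, under $\mathbb P_i$,

$$\mathcal R_T(i)=b\sum_{t=1}^T\mathbb E_i\big[N_t(1-p_t(i))\big].\tag{2}$$

Let $Z=(Z_s)_{2-m\le s\le T}$, which has the same law under $\mathbb Q$ and under every $\mathbb P_i$. Condition on a value $z$ with $\|z\|_1\le n$. Let $\mathcal E_i$ be the event that $X_s(i)=1$ whenever $z_s=1$, and that $C_t(i)=0$ in each round $t\in[T]$ with $N_t>0$. There are at most $mn$ such rounds, so

$$\mathbb Q(\mathcal E_i\mid z)\ge m^{-\epsilon n}\Big(1-\frac1{2m}\Big)^{mn}\ge(2m^\epsilon)^{-n}\ge\frac2K .$$

The law of $(\ell_1,\dots,\ell_T)$ under $\mathbb Q(\cdot\mid z,\mathcal E_i)$ equals its law under $\mathbb P_i(\cdot\mid z)$. Consequently,

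$$\frac1K\sum_i\mathbb E_i[p_t(i)\mid z]\le\frac12\sum_i\mathbb E_{\mathbb Q}[p_t(i)\mid z]=\frac12 .$$

Given $Z_s=1$, the other coordinates of $Z$ have expected sum at most $2T\rho=n/2$. Markov's inequality gives $\mathbb E\big[Z_s\mathbf 1[\|Z\|_1\le n]\big]\ge\rho/2$.

Now average (2) over $i$ and discard the nonnegative contribution of $\{\|Z\|_1>n\}$. For some $i$, we obtain

$$\mathcal R_T(i)\ge\frac b2\sum_t\mathbb E\big[N_t\mathbf 1[\|Z\|_1\le n]\big]\ge\frac{bT\mu}4=\frac{(\theta T)^{1-a}(mn)^a}{4\cdot6^{1-a}4^a}\ge\frac{(\theta T)^{1-a}(mn)^a}{24}.$$

Combining this with (1) proves the theorem. ∎

### A.2 Proof of Lemma 3

**Part 1.** The regret against $i$ on $S_{i,k}$, averaged over $i$ and $k$, equals $m(1-c(m,W))\ge m/2$. Each $S_{i,k}$ satisfies $\mathrm M(\epsilon,1,d)$ for every $d$, which proves the first claim.

For the second claim, fix an $i$ whose average over $k$ is at least $m/2$. Draw $\tau$ uniformly from $[2W]$. Use $S_{i,\tau}$ if $\tau\le W$, and the zero sequence otherwise. The regret is at least $m/4$.

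For $k\le W$, the history up to round $(k-1)m$ is identically zero exactly when $\tau\ge k$. Hence

$$\mathbb P(\tau=k\mid\mathcal F_{(k-1)m})\le\frac1{2W-k+1}\le\frac1W.\tag{3}$$

For $t\in I_k$ and $d\ge m$, we have $\mathcal F_{t-d}\subseteq\mathcal F_{(k-1)m}$. Thus $\mathrm M(\epsilon,1/W,d)$ holds, and $R(\epsilon,d)\ge mW^{1-a}/4$.

**Part 2.** Draw $\tau$ as above, and independently draw $J$ uniformly from $[K]$. If $\tau>W$, use the zero sequence. Otherwise draw $\zeta$ uniformly from $I_\tau$, follow $S_{J,\tau}$ before round $\zeta$, set $\ell_\zeta=He_J$, and use zero losses afterwards.

The prediction in round $\zeta$ is the one that the algorithm makes on $S_{J,\tau}$. The learner's expected total loss is therefore at least $\frac12(c(m,W)H-m)\ge H/4-m/2$. Each fixed expert has expected total loss at most $H/(2K)\le H/8$. Hence $\mathcal R_T\ge H/8-m/2$.

Let $t\in I_k$ with $k\le W$. The loss $\ell_t(i)$ vanishes unless $\tau=k$ and $J=i$. As in (3), this event has probability at most $1/(KW)$ given $\mathcal F_{(k-1)m}$. On this event, $\ell_t(i)=H$ with probability $1/m$, and $|\ell_t(i)|\le1$ otherwise. This gives the stated $\theta$. Letting $H\to\infty$ gives the bound on $R(\epsilon,d)$. ∎

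## B Details of the Algorithm

We analyze one copy, and sums over $t$ range over its rounds. If its last block is incomplete, we apply step 4 after round $T$ for the purpose of the analysis.

### B.1 Pathwise Regret

**Lemma 9.** Consider a block that starts with scale $A$ and ends with scale $A'$. Let $Y$ and $o$ be as in step 4. For every $u\in\Delta_K$,

$$\sum_{t\in\text{block}}\langle p_t,y_t\rangle\le\langle u,Y+o\rangle+\Psi_M(u;q)+(\kappa+1)(A'-A).$$

*Proof.* Since $\langle\pi,y_t\rangle=0$, we have $\langle p_t,y_t\rangle=\langle x_t,y_t\rangle$. Let $f_t$ be the objective minimized by $x_t$, let $A_t$ be the scale appearing in it, and let $f_{t+1}$ be the objective after the updates of round $t$.

Fix $x\in\mathcal X$ and put $z=x-x_t$. First-order optimality gives

$$f_t(x)\ge f_t(x_t)+\frac{A_t}{2\Gamma}\sum_j\frac{z(j)^2}{q(j)}.$$

Using $|z(j)|\le\Gamma q(j)$ for the linear bound, and maximizing over $z(j)$ for the quadratic bound, we get

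$$-z(j)y_t(j)-\frac{A_tz(j)^2}{2\Gamma q(j)}\le\Gamma q(j)\,\phi_{A_t}(y_t(j)).$$

Therefore $f_{t+1}(x)\ge f_t(x)+\langle x,y_t\rangle\ge f_t(x_t)+\langle x_t,y_t\rangle-g_t$.

The first objective of the block has minimum $0$, and $\sum_{t\in\text{block}}g_t=\kappa(A'-A)$. Moreover, $\psi\le1$ on $\mathcal X$, because $(x(j)-q(j))^2/q(j)\le\Gamma x(j)+q(j)$. Telescoping gives, for all $x\in\mathcal X$,

$$\sum_{t\in\text{block}}\langle x_t,y_t\rangle\le\langle x,Y\rangle+A\psi(x)+(\kappa+1)(A'-A).\tag{4}$$

Now choose $x(j)=\min\{u(j),\Gamma q(j)\}$, so that $x\in\mathcal X$. The function $h(\cdot,q(j))$ and its derivative vanish at $q(j)$, and its second derivative is at least $1/(\Gamma q(j))$ on $(0,\Gamma q(j)]$. Since $M(j)\ge A$, it follows that $A\psi(x)\le\Psi_M(x;q)$. Also, $\langle x,Y\rangle\le\langle x,Y+o\rangle$.

Finally, $Y(j)+o(j)\ge-\gamma M(j)$, so the function

$$w\mapsto w\,(Y(j)+o(j))+M(j)\,h(w,q(j))$$

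is nondecreasing for $w\ge\Gamma q(j)$. Hence $\langle x,Y+o\rangle+\Psi_M(x;q)\le\langle u,Y+o\rangle+\Psi_M(u;q)$. Substituting these bounds into (4) proves the lemma. ∎

**Lemma 10.** Let $A$ and $B$ be the final scales. For every loss sequence and every $i$,

$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(i)\big)\le(2\kappa+1)A+(2\kappa-1)B(i)+\frac1K\sum_jB(j).$$

*Proof.* Let $\Phi$ be the minimum value in step 1 of a block, and let $\Phi'$ be the corresponding value after that block. Since $q$ has full support, first-order optimality gives

$$\langle\tilde L,u\rangle+\Psi_M(u;\pi)=\Phi+\Psi_M(u;q)\qquad\text{for all }u\in\Delta_K.$$

The scales never decrease, so

$$\Phi'-\Phi\ge\min_{u\in\Delta_K}\big\{\langle u,Y+o\rangle+\Psi_M(u;q)\big\}.$$

Initially $\Phi=0$. Sum Lemma 9 over the blocks, and bound the final minimum by its value at $e_i$. With $\tilde L$ and $M$ denoting final values, this gives

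$$\sum_t\langle p_t,y_t\rangle\le\tilde L(i)+\Psi_M(e_i;\pi)+(\kappa+1)A .$$

Here $\tilde L(i)=\sum_ty_t(i)+\kappa B(i)$ and $\Psi_M(e_i;\pi)=\kappa A+(\kappa-1)B(i)+\frac1K\sum_jB(j)$. Centering the losses does not change the regret, so the claim follows. ∎

### B.2 Scale Bounds

Let $q_t$ be the vector $q$ used in round $t$, and let $Y_k$ be the final value of $Y$ in the copy's $k$th block. For $\beta\ge0$, define

$$v_t=\sum_jq_t(j)|y_t(j)|^{1+\epsilon},\qquad V=\sum_tv_t,\qquad U(j)=\sum_k\big(|Y_k(j)|-\beta\big)_+^{1+\epsilon}.$$

**Lemma 11.** The final scales satisfy $\kappa A\le3\Gamma\kappa^aV^{1-a}$ and $\kappa B(j)\le2\nu\beta+3\nu^aU(j)^{1-a}$.

*Proof.* Consider a nondecreasing sequence that starts at zero, and any positive threshold. The final value is at most the sum of the threshold, the largest increment, and all increments made from a value above the threshold.

For $A$, take the threshold $\lambda>0$. Jensen's inequality gives $g_t\le\Gamma v_t^{1-a}$, and above the threshold we have $g_t\le\Gamma\lambda^{-\epsilon}v_t$. Thus

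$$\kappa A\le\kappa\lambda+\Gamma V^{1-a}+\Gamma\lambda^{-\epsilon}V.$$

Choose $\lambda=(V/\kappa)^{1-a}$, and use $\kappa,\Gamma\ge1$.

For $B(j)$, take the threshold $(\beta+\lambda)/\gamma$. In every block, $o(j)\le|Y_k(j)|\le\beta+U(j)^{1-a}$. Above the threshold, $M(j)\ge B(j)$ gives

$$o(j)\le(|Y_k(j)|-\beta-\lambda)_+\le\lambda^{-\epsilon}(|Y_k(j)|-\beta)_+^{1+\epsilon}.$$

Thus

$$\kappa B(j)\le\nu(\beta+\lambda)+\beta+U(j)^{1-a}+\lambda^{-\epsilon}U(j).$$

Choose $\lambda=(U(j)/\nu)^{1-a}$, and use $\nu\ge1$. If $V$ or $U(j)$ is zero, let $\lambda\downarrow0$ instead. ∎

### B.3 Proof of Theorem 5

Put $\sigma=2\theta^{1-a}$. The conditional Minkowski inequality gives $\mathbb E[|y_t(j)|^{1+\epsilon}\mid\mathcal F_{t-d}]\le\sigma^{1+\epsilon}$.

**Bounding $V$.** If $d\le D$, then $q_t$ is $\mathcal F_{t-d}$-measurable, so $\mathbb Ev_t\le\sigma^{1+\epsilon}$. If $d>D$, then $q_t(j)\le1$ gives $\mathbb Ev_t\le K\sigma^{1+\epsilon}$. By Jensen's inequality,

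$$\mathbb EV^{1-a}\le\sigma(K_dT)^{1-a}.\tag{5}$$

**Bounding $U(j)$.** Take $\beta=\sigma D\,\mathbf 1[d<D]$. If $d\ge D$, Hölder's inequality within each block gives $\mathbb EU(j)\le D^\epsilon T\sigma^{1+\epsilon}$.

If $d<D$, let $\xi_t=y_t(j)-\mathbb E[y_t(j)\mid\mathcal F_{t-d}]$. The subtracted term has absolute value at most $\sigma$. Hence $\mathbb E|\xi_t|^{1+\epsilon}\le(2\sigma)^{1+\epsilon}$, and for the $k$th block $G$,

$$(|Y_k(j)|-\beta)_+\le\Big|\sum_{t\in G}\xi_t\Big|.$$

Along each residue class modulo $d$, the variables $\xi_t$ are martingale differences. Applying Hölder's inequality across the $d$ classes and (F1) within each class gives

$$\mathbb E\Big|\sum_{t\in G}\xi_t\Big|^{1+\epsilon}\le2d^\epsilon|G|(2\sigma)^{1+\epsilon}.$$

Summing over blocks and applying Jensen's inequality, we obtain in both cases

$$\mathbb EU(j)^{1-a}\le4\sigma T^{1-a}\min\{d,D\}^a.\tag{6}$$

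**Combining the bounds.** By Lemma 10, the expected regret of one copy against any fixed expert is at most $3\kappa\,\mathbb EA+2\kappa\max_j\mathbb EB(j)$. By Lemma 11, (5), and (6), this is at most

$$9\Gamma\kappa^a\sigma(K_dT)^{1-a}+4\nu\sigma D\,\mathbf 1[d<D]+24\sigma T^{1-a}\big(\nu\min\{d,D\}\big)^a .$$

Adding the two copies and substituting $\sigma=2\theta^{1-a}$ proves the first bound. For $\gamma=1$, the second bound follows from $\nu=\kappa\ge1$ and $96+36e<194$. ∎
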